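# How Base-$p$ Digits Determine the Cost of Jellyfish

Claude

*Autonomous unpublished manuscript*

## Abstract

Closing off the indices of a tensor of even order $d$ with jellyfish gives the determinant when $d=2$, and Cayley's hyperdeterminant in general. We find the size of the smallest $A_n^d$-equivariant polynomial network that computes this polynomial, up to a factor $1+o(1)$ in the exponent, uniformly over all fields of characteristic $p\neq 2$. The answer is governed by the base-$p$ digits of $n$. In particular, when $n=p$, the determinant needs $(1+o(1))\,n!/2$ neurons, whereas $O(n2^n)$ suffice for the permanent.

## 1. Introduction

The linear layers of a group equivariant neural network can often be described by diagrams. For the alternating group $A_n$, Pearce-Crump (2023), building on Comes (2020), showed that set partition diagrams need just one addition: the *jellyfish*, which stands for the determinant map $(\mathbb R^n)^{\otimes n}\to\mathbb R$. He also treated local symmetries, where a product of alternating groups acts and each factor has its own jellyfish.

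In this paper, we ask how many neurons an equivariant network needs in order to evaluate all of these jellyfish on its input. If the input has even order $d$, then the closed diagram formed from $d$ jellyfish and $n$ copies of the input equals $n!$ times the hyperdeterminant. The basis matrices of Pearce-Crump have entries $0$ and $1$, so his layers make sense over any field. In characteristic $0<p\le n$, however, the factor $n!$ vanishes, and a network has to reach the hyperdeterminant without overcounting. We show that this can be very expensive.

The closest earlier result is due to Dawar and Wilsenach (2022), who proved a lower bound of $2^{\Omega(n)}$ for $A_n\times A_n$-symmetric circuits that compute the determinant in characteristic zero.

Our main contributions, which appear in Sections 6 and 7, are the following.

1. For every even $d$ and every characteristic $p\ne2$, we show that the optimal size is $\exp((d+o(1))h_p(n))$, where $h_p(n)$ is an explicit minimax of entropies over trees built from the digits of $n$. The prime $p$ may vary with $n$.
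2. We deduce that the $p\times p$ determinant in odd characteristic $p$ needs an orbit of at least $p!/2$ neurons. The Leibniz formula is therefore optimal up to a factor of $2+o(1)$, and in this model the determinant is superpolynomially harder than the permanent.
3. We evaluate the formula in several regimes. For a fixed odd $p$, the worst-case growth rate for the determinant is $(p+1)^{2n}$. For $p=3$, the size is $\big(\binom nq3^q\big)^{2+o(1)}$, where $q$ is the largest power of $3$ not exceeding $n$.

## 2. Preliminaries

Throughout, $\mathbb F$ is a field whose characteristic $p$ is zero or odd, $d\geq2$ is a fixed even integer, $n\ge4$, and $G=A_n^d$. We write $[n]=\{1,\dots,n\}$, and logarithms are natural. Asymptotic notation refers to $n\to\infty$. Error terms depend only on $n$ and $d$, unless we say otherwise.

For $p>0$, let $\operatorname{ds}(a)$ be the sum of the base-$p$ digits of $a$. We use Legendre's formula
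$$v_p(a!)=\frac{a-\operatorname{ds}(a)}{p-1},$$
and its consequence that $p\nmid\binom{a+b}{a}$ exactly when $a$ and $b$ add without carries.

## 3. Jellyfish and Hyperdeterminants

The group $G$ acts on $d$ disjoint copies of $[n]$, which we call *sides*. Hence it acts on the *cells* $I=(i_1,\dots,i_d)\in[n]^d$ and on the input variables $x_I$.

Two cells *clash* if they agree in some coordinate. A *diagonal* is a set $M$ of cells no two of which clash, and we put $x^M=\prod_{I\in M}x_I$. A diagonal with $n$ cells is *full*. It then has the form
$$M=\{(i,\sigma_2(i),\dots,\sigma_d(i)):i\in[n]\},\qquad \sigma_s\in S_n,$$
and we put $\operatorname{sgn}(M)=\prod_s\operatorname{sgn}(\sigma_s)$.

**Definition 3.1.** Cayley's (first) *hyperdeterminant* is
$$\operatorname{Det}=\sum_{M\text{ full}}\operatorname{sgn}(M)\,x^M .$$

Applying the determinant map to each of the $d$ sides of $x^{\otimes n}$ gives $n!\operatorname{Det}$.

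The full diagonals split into $2^{d-1}$ orbits under $G$, according to the signs of $\sigma_2,\dots,\sigma_d$. Each orbit has size $(n!/2)^{d-1}$. For a $G$-invariant polynomial $f$, define
$$\chi(f)=\sum_M \operatorname{sgn}(M)\cdot(\text{coefficient of }x^M\text{ in }f),$$
where $M$ runs over one representative of each orbit. Then $\chi(\operatorname{Det})=2^{d-1}$, which is nonzero in $\mathbb F$.

Now let $\mathbb K$ be a field of characteristic zero. Inside the ordinary tensor product $(\Lambda\mathbb K^n)^{\otimes d}$ of exterior algebras, consider the subalgebra
$$E=\bigoplus_{a=0}^nE_a,\qquad E_a=(\Lambda^a\mathbb K^n)^{\otimes d}.$$
It is commutative because $d$ is even. Put
$$e_I=e_{i_1}\otimes\dots\otimes e_{i_d},\qquad e_M=\prod_{I\in M}e_I,\qquad \mathrm{vol}=(e_1\wedge\dots\wedge e_n)^{\otimes d}.$$
The substitution $x_I\mapsto e_I$ defines a $G$-equivariant algebra homomorphism $\Phi:\mathbb K[x]\to E$. It kills every monomial that does not come from a diagonal. If $f$ is $G$-invariant and homogeneous of degree $n$, then
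$$\Phi(f)=(n!/2)^{d-1}\,\chi(f)\,\mathrm{vol}.\tag{1}$$

## 4. Group Equivariant Polynomial Networks

**Definition 4.1.** A *$G$-network* over $\mathbb F$ is a finite directed acyclic graph, whose vertices are called *neurons*, with an action of $G$ by automorphisms. Each neuron $v$ computes a polynomial $f_v$ and is of one of three types:

1. an *input* neuron, one for each cell $I$, with $f_v=x_I$;
2. a *linear* neuron, with $f_v=b_v+\sum_u w_{vu}f_u$, where $b_v,w_{vu}\in\mathbb F$;
3. a *product* neuron, with $f_v=\prod_u f_u^{m_{vu}}$, where the $m_{vu}$ are positive integers.

Here $u$ runs over the immediate predecessors of $v$, of which there may be any number. The action is the natural one on the inputs, and it preserves types, biases, weights and exponents. The *output* is a designated neuron fixed by $G$.

It follows that $g f_v=f_{gv}$ for all $g\in G$. We write $H_v$ for the stabiliser of $v$, and $C_d(n,\mathbb F)$ for the least number of neurons in a $G$-network whose output is the polynomial $\operatorname{Det}$.

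**Remark 4.2.** The definition covers networks with equivariant affine layers between the spaces $(\mathbb F^n)^{\otimes k_1}\boxtimes\dots\boxtimes(\mathbb F^n)^{\otimes k_d}$, with any number of features and any polynomial activation. It also covers symmetric arithmetic circuits, which can be assumed to be rigid and so to carry an action of $G$ (Dawar et al., 2026a, Lemma 2.3). Our lower bounds concern the size of a single orbit, so extra depth or extra features cannot avoid them.

## 5. Stabilisers

In this section, we show that a subgroup of $G$ has large index if it fixes elements of $E$ whose product is nonzero. Define
$$\psi(a)=\log\frac{n}{\max(a,\sqrt n)}.$$
For positive integers $a_1,\dots,a_r$ with sum at most $n$, put $a_0=n-a_1-\dots-a_r$ and
$$h(a_1,\dots,a_r)=\sum_{i=0}^r a_i\,\psi(a_i).\tag{2}$$
Without the cut-off at $\sqrt n$, this would be $n$ times the entropy of $(a_0/n,\dots,a_r/n)$.

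### 5.1. The Set Partition of a Subgroup

Let $H\le G$. Join two of the $dn$ points if some $3$-cycle in $H$ moves both, and call the connected components the *blocks* of $H$. Each block $D$ lies on one side and has size $1$ or at least $3$. Since $3$-cycles with connected supports generate an alternating group, we have $\operatorname{Alt}(D)\le H$.

**Lemma 5.1.** *For every $H\le G$,*
$$\log|G:H|\ \ge\ \Big(1-\frac2{\log n}\Big)\sum_{D}|D|\,\psi(|D|)-o(n),$$
*where the sum is over the blocks of $H$.*

*Proof.* The group $H$ permutes its blocks, so it acts on the $\prod_D|D|!$ ways of choosing a linear order on every block. Let $L$ be the stabiliser of one such choice. Let $L_0\le L$ be the subgroup that fixes every block of size at least $3$ setwise, and hence pointwise. If there are $t$ such blocks, then $|L:L_0|\le n^t$.

The group $L_0$ acts faithfully on the set $Y$ of remaining points and contains no $3$-cycle. We bound its order by the argument of Bochert (1889). Let $B\subseteq Y$ be a smallest set whose pointwise stabiliser in $L_0$ is trivial, and suppose that $|B|>|Y|/2$. Then some $g\ne1$ in $L_0$ fixes $Y\setminus B$ pointwise. Choose $y\in B$ that is moved by $g$. Some $g'\neq1$ in $L_0$ fixes $B\setminus\{y\}$ pointwise, and it must move $y$. The supports of $g$ and $g'$ meet exactly in $y$, so their commutator is a $3$-cycle, a contradiction.

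Hence $|L_0|\le n^{|Y|/2}$, and
$$|H|\le n^{|Y|/2}\prod_{|D|\ge3}\big(n\,|D|!\big).$$
Using $|G|\ge2^{-d}(n/e)^{dn}$ and $m!\le em(m/e)^m$, we obtain
$$\log|G:H|\ge\sum_Dc(|D|)-d\log2,$$
where $c(1)=\frac12\log n-1$, and $c(m)=m\log(n/m)-\log(enm)$ for $m\ge3$.

If $3\le m\le n^{1/8}$, then
$$c(m)\ge\tfrac{7m-9}{8}\log n-1\ge\tfrac m2\log n-1.$$
Thus every block of size $m\le n^{1/8}$, including $m=1$, has $c(m)\ge(1-2/\log n)\,m\psi(m)$. There are at most $dn^{7/8}$ larger blocks, and each has $c(m)\ge m\psi(m)-\log(en^2)$. Summing gives the result. $\square$

### 5.2. Products of Invariants

**Lemma 5.2.** *Suppose that $H$ fixes elements $\alpha_i\in E_{a_i}$, for $1\le i\le r$, with $\alpha_1\cdots\alpha_r\ne0$. Then each side has a partition into sets $S_0,\dots,S_r$, with $|S_i|=a_i$, such that every block of $H$ on that side lies, apart from at most one point, in a single $S_i$.*

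*Proof.* Decompose each $\alpha_i$ into components that are homogeneous in the generators of every block. Each component is fixed by every $\operatorname{Alt}(D)$. Choose a component $\beta_i$ of each $\alpha_i$ such that $\beta_1\cdots\beta_r\ne0$, and let $\delta_i(D)$ be the degree of $\beta_i$ in $D$. Then choose a monomial occurring in each $\beta_i$ so that the product of these monomials is nonzero. On a given side, their supports $S_1,\dots,S_r$ are disjoint and satisfy $|S_i\cap D|=\delta_i(D)$. Let $S_0$ be the rest of the side.

Fix a block $D$ on this side with $|D|\ge3$. If $2\le\delta_i(D)\le|D|-2$, then each monomial of $\beta_i$ is negated by a double transposition in $\operatorname{Alt}(D)$, namely one that swaps two points inside its support and two points outside. This would force $\beta_i=0$. Hence
$$\delta_i(D)\in\{0,1,|D|-1,|D|\}.$$

If some $\delta_i(D)\ge|D|-1$, we are done. Otherwise, all of the $\delta_i(D)$ are $0$ or $1$. When $\delta_i(D)=1$, transitivity of $\operatorname{Alt}(D)$ shows that $\beta_i$ has $\sum_{j\in D}e_j$ as an exterior factor on this side. That vector has square zero, so this happens for at most one $i$. Therefore at most one point of $D$ lies outside $S_0$. $\square$

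**Proposition 5.3.** *Under the hypothesis of Lemma 5.2,*
$$\log|G:H|\ge(d-o(1))\,h(a_1,\dots,a_r)-o(n).$$

*Proof.* Fix a side, and consider a point that lies in the part $S_i$ and the block $D$. If $|D|\le\sqrt n$, then $\psi(|D|)\ge\psi(a_i)$.

The side has at most $\sqrt n$ larger blocks. Apart from at most one point in each of them, Lemma 5.2 gives $|D|\le a_i+1$, and so $\psi(|D|)\ge\psi(a_i)-1/\sqrt n$. Summing over the points of the side,
$$\sum_D|D|\psi(|D|)\ge h(a_1,\dots,a_r)-O(\sqrt n\log n).$$
Now sum over the $d$ sides and apply Lemma 5.1. $\square$

## 6. The Cost of Jellyfish

### 6.1. Digit Trees

By a *tree* we mean a finite rooted tree, up to isomorphism, in which each internal node is of one of two kinds. A *binary* node has two children. A *$p$-fold* node, allowed only when $p>0$, has $p$ children whose subtrees are isomorphic.

The *size* of a node is the number of leaves in its subtree. If the children of $\nu$ have sizes $a_1,\dots,a_r$, then the *cost* of $\nu$ is $h(\nu)=h(a_1,\dots,a_r)$.

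**Definition 6.1.** Let $p>0$, and write $n=\sum_jn_jp^j$ with $0\le n_j<p$. For each $j$, take $n_j$ complete $p$-ary trees with $p^j$ leaves, and call these *atoms*. A *digit tree* is any tree obtained by joining the atoms with binary nodes. When $p=0$, the atoms are $n$ single leaves. We define
$$h_p(n)=\min_{\theta\text{ a digit tree}}\ \max_{\nu\text{ an internal node of }\theta}h(\nu).$$

For example, if $p=3$ and $n=4$, the only digit tree joins a single leaf to a star with three leaves.

At a lowest node of size greater than $n/2$, all of $a_0,\dots,a_r$ are at most $n/2$. Hence
$$h_p(n)\ge n\log2.\tag{3}$$

For a tree $\theta$ with $n$ leaves, let $\ell(\theta)=n!/|\operatorname{Aut}\theta|$. This counts the labellings of its leaves by a given $n$-element set, up to automorphisms of $\theta$.

**Lemma 6.2.** *The integer $\ell(\theta)$ is nonzero in $\mathbb F$ if and only if $\theta$ is a digit tree.*

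*Proof.* This is clear for $p=0$, so let $p$ be odd. The number $\ell(\theta)$ is a product of integers, one for each internal node.

A binary node contributes $\binom{a_1+a_2}{a_1}$, halved if its two subtrees are isomorphic. This is prime to $p$ exactly when the addition has no carries. A $p$-fold node with children of size $b$ contributes
$$\frac{(pb)!}{b!^p\,p!},$$
whose $p$-adic valuation is $\operatorname{ds}(b)-1$. This is prime to $p$ exactly when $b$ is a power of $p$.

Digit trees satisfy both conditions. Conversely, suppose that both hold throughout $\theta$. A power of $p$ is not a carry-free sum of two positive integers, so an internal node is $p$-fold exactly when its size is a power of $p$. Thus $\theta$ consists of complete $p$-ary trees joined by binary nodes. Their sizes add up to $n$ without carries, so they are the atoms. $\square$

### 6.2. Divided Powers

Fix a $G$-network over $\mathbb F$. We first lift it to characteristic zero, so that the factor in (1) does not vanish.

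Let $\mathbb Z_{(p)}$ be the ring of rationals with denominator prime to $p$, with $\mathbb Z_{(0)}=\mathbb Q$. Replace each scalar $c\in\mathbb F$ that occurs as a weight or bias by an indeterminate $y_c$. This gives a network over $R=\mathbb Z_{(p)}[(y_c)_c]$ with the same action of $G$. The homomorphism $R\to\mathbb F$ given by $y_c\mapsto c$ recovers the original network.

Let $\mathbb K$ be the fraction field of $R$, and put
$$A=\mathbb K[x]\big/\big(x_Ix_J: I=J,\text{ or }I\text{ and }J\text{ clash}\big).$$
The monomials $x^M$ of the diagonals form a basis of $A$, and both $\chi$ and $\Phi$ factor through $A$. From now on, $f_v$ denotes the image in $A$ of the polynomial computed at $v$ by the lifted network.

**Definition 6.3.** For a neuron stabiliser $H$ and a tree $\theta$, the *$(H,\theta)$-terms* are the elements of $A$ generated by the following rules.

1. If $H$ fixes the cell $I$, then $x_I$ is an $(H,\theta)$-term, where $\theta$ is a single leaf.
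2. An $R$-linear combination of $(H,\theta)$-terms is an $(H,\theta)$-term.
3. If $f$ is an $(H',\theta)$-term, then $\sum_{g\in H/(H\cap H')}gf$ is an $(H,\theta)$-term.
4. The product of an $(H,\theta_1)$-term and an $(H,\theta_2)$-term is an $(H,\theta)$-term, where $\theta$ joins $\theta_1$ and $\theta_2$ at a binary root.
5. If $p>0$ and $f$ is an $(H,\theta_1)$-term, then $f^p/p!$ is an $(H,\theta)$-term, where $\theta$ joins $p$ copies of $\theta_1$ at a $p$-fold root.

By induction, an $(H,\theta)$-term is $H$-invariant, so rule 3 is well defined. It is also homogeneous, with degree equal to the number of leaves of $\theta$. Let $U(H)$ be the set of finite sums of $(H,\theta)$-terms, as $\theta$ varies.

**Lemma 6.4.** *The $R$-module $U(H)$ is closed under products, and under the divided powers $f\mapsto f^k/k!$ for all $k\ge1$.*

*Proof.* Closure under products follows from rule 4. This also settles the case $p=0$, so let $p>0$.

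Write $f=\sum_\theta f_\theta$ as a sum of terms. Then $\gamma(f):=f^p/p!$ is the sum of the elements $f_\theta^p/p!$ and of products $\prod_\theta f_\theta^{k_\theta}/k_\theta!$ in which every $k_\theta<p$. The latter denominators are units in $R$. Hence $\gamma(f)\in U(H)$.

If $k=\sum_jk_jp^j$ in base $p$, and $\gamma^{j}$ denotes the $j$-th iterate of $\gamma$, then
$$\prod_j\gamma^{j}(f)^{k_j}=\frac{f^k}{N},\qquad v_p(N)=\sum_jk_j\frac{p^j-1}{p-1}=v_p(k!).$$
So $f^k/k!$ is a unit multiple of an element of $U(H)$. $\square$

**Proposition 6.5.** *For every neuron $v$, we have $f_v\in R+U(H_v)$.*

*Proof.* We use induction along the graph. Inputs are covered by rule 1. For any other $v$, split its immediate predecessors into $H_v$-orbits. Weights and exponents are constant on each orbit, and $R+U(H_v)$ is an $R$-algebra. It therefore suffices to treat the sum and the product of the $f_u$ over one orbit $O$.

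By induction and equivariance, $f_u=c+z_u$, where $z_u\in U(H_u)$ and $c\in R$ does not depend on $u\in O$. By Lemma 6.4 and rule 3,
$$P_j:=\sum_{u\in O}\frac{z_u^j}{j!}\in U(H_v)\qquad(j\ge1).$$
The case $j=1$ deals with the sum.

For the product, we have
$$\prod_{u\in O}(c+z_u)=\sum_kc^{|O|-k}\varepsilon_k,$$
where $\varepsilon_k$ is the coefficient of $t^k$ in $\prod_{u\in O}(1+tz_u)$. The $z_u$ are nilpotent, and taking the logarithm and then the exponential gives
$$\prod_{u\in O}(1+tz_u)=\prod_{j\ge1}\ \sum_{m\ge0}\big((-1)^{j-1}(j-1)!\,t^j\big)^m\,\frac{P_j^m}{m!}.$$
Thus each $\varepsilon_k$ with $k\ge1$ is an integer combination of products of divided powers of the $P_j$. It lies in $U(H_v)$ by Lemma 6.4. $\square$

### 6.3. The Lower Bound

A term constrains its tree in two ways. The first is arithmetic.

**Lemma 6.6.** *If $\theta$ has $n$ leaves, then every coefficient of a $(G,\theta)$-term lies in $\ell(\theta)R$.*

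*Proof.* A *labelling* of a tree $\theta'$ is a bijection from its leaves to a diagonal, taken up to automorphisms of $\theta'$. Let $T_{\theta'}$ be the free $R$-module on the labellings. The group $G$ permutes this basis, and sending a labelling with diagonal $M$ to $x^M$ gives an equivariant map $T_{\theta'}\to A$.

We claim that every $(H,\theta')$-term is the image of an $H$-invariant element of $T_{\theta'}$. This holds for rule 1 and is preserved by rules 2 and 3.

For the other rules, define the *join* of several labellings by attaching them to a new root if their diagonals are disjoint and have a diagonal as their union, and to be zero otherwise. For rule 4, take the bilinear join of the two invariant lifts. For rule 5, suppose that $\sum_\lambda c_\lambda\lambda$ is an invariant lift of $f$. Since $(x^M)^2=0$ in $A$ for nonempty $M$, the element $f^p/p!$ is the image of
$$\sum_{\{\lambda_1,\dots,\lambda_p\}}c_{\lambda_1}\cdots c_{\lambda_p}\operatorname{join}(\lambda_1,\dots,\lambda_p),$$
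where the sum is over unordered sets of $p$ distinct labellings. This is $H$-invariant, which proves the claim.

Now let $M$ be a full diagonal. An even permutation of its cells induces an even permutation on every side, so it is realised by an element of $G$. The tree $\theta$ has two sibling leaves, so $\operatorname{Aut}\theta$ contains a transposition. Hence the stabiliser of $M$ in $G$ is transitive on the $\ell(\theta)$ labellings of $\theta$ by $M$. These labellings all have the same coefficient in a $G$-invariant lift, and the coefficient of $x^M$ is their sum. $\square$

The second constraint concerns stabilisers.

**Lemma 6.7.** *Let $f$ be an $(H,\theta)$-term with $\Phi(f)\ne0$. For every internal node of $\theta$, with children of sizes $a_1,\dots,a_r$, some neuron stabiliser fixes elements $\alpha_i\in E_{a_i}$ whose product is nonzero.*

*Proof.* We use induction on the construction of $f$. Rule 1 has no internal nodes. For rules 2 and 3, linearity and equivariance of $\Phi$ show that one of the terms from which $f$ was built has nonzero image, and that term has the same tree.

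For rules 4 and 5, the images of the factors are $H$-invariant and have nonzero product. This proves the statement for the root. These images are in particular nonzero, so induction covers the other nodes. $\square$

We can now combine the two constraints.

**Theorem 6.8.** *Suppose that a $G$-network over $\mathbb F$ computes a polynomial $f$ with $\chi(f)\ne0$. Then there is a digit tree for which the conclusion of Lemma 6.7 holds. Consequently, the network has an orbit of size at least $\exp((d-o(1))h_p(n))$.*

*Proof.* The output neuron has stabiliser $G$. By Proposition 6.5, the degree $n$ part of the lifted output is a sum $\sum_\theta f_\theta$ of $(G,\theta)$-terms, over trees with $n$ leaves. By Lemma 6.6, each $\chi(f_\theta)$ lies in $\ell(\theta)R$.

The sum of these elements maps to $\chi(f)\ne0$ under $R\to\mathbb F$. Choose $\theta$ such that $\chi(f_\theta)$ has nonzero image. Then $\ell(\theta)\ne0$ in $\mathbb F$, so $\theta$ is a digit tree by Lemma 6.2. Also, $\chi(f_\theta)\ne0$ in $\mathbb K$, so $\Phi(f_\theta)\ne0$ by (1), and Lemma 6.7 applies.

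Finally, $\theta$ has a node of cost at least $h_p(n)$. Apply Proposition 5.3 to this node, and use (3) to absorb the $o(n)$ term. $\square$

### 6.4. A Matching Construction

**Proposition 6.9.** *We have $\log C_d(n,\mathbb F)\le(d+o(1))h_p(n)$.*

*Proof.* Call an element $\xi=\pm e_M$ of $E_a$ a *signed monomial* of degree $a$. There are $2\binom na^d$ of these, and $G$ permutes them. We use them only as indices. Define
$$J_\xi=\sum_{M:\ e_M=\xi}x^M\in\mathbb F[x].$$
Then $J_{e_I}=x_I$, $J_{-e_I}=0$, and $\operatorname{Det}=J_{\mathrm{vol}}-J_{-\mathrm{vol}}$.

Fix an optimal digit tree. For each size $a$ of an internal node, in increasing order, we choose a node $\nu$ of that size and compute all $J_\xi$ of degree $a$. By (3), it suffices to do this with
$$\exp\big((d+o(1))h(\nu)+o(n)\big)\tag{4}$$
neurons.

Let the children of $\nu$ have sizes $a_1,\dots,a_r$. Let $c$ be the number of unordered partitions of an $a$-element set into parts of these sizes. By the calculations in Lemma 6.2, $c\ne0$ in $\mathbb F$. Counting the ways to split a diagonal gives the Laplace expansion
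$$c\,J_\xi=\sum_{\{\xi_1,\dots,\xi_r\}}J_{\xi_1}\cdots J_{\xi_r},\tag{5}$$
where the sum is over unordered sets of signed monomials with degrees $a_1,\dots,a_r$ and product $\xi$.

Use one product neuron for each such set and one linear neuron for each $\xi$. This is equivariant. The number of new neurons is at most $2^{r+1}\big(n!/(a_0!\cdots a_r!)\big)^d$, whose logarithm is at most
$$r+1+d\sum_{i=0}^ra_i\log\frac n{a_i}.\tag{6}$$
Each summand $a_i\log(n/a_i)$ exceeds $a_i\psi(a_i)$ by at most $\sqrt n\log n$. This proves (4) for binary nodes. For a $p$-fold node with children of size $b$, there are three cases.

*Case 1: $pb\le n/\log^2n$.* Here (6) is $O(pb\log n)=o(n)$.

*Case 2: $pb>n/\log^2n$ and $b>1$.* As $b$ is a power of $p$, we have $b\ge p$. So $p\le\sqrt n$ and $b>\sqrt n/\log n$. Hence $\log(n/b)\le(1+o(1))\psi(b)$, and (6) gives (4).

*Case 3: $p>n/\log^2n$ and $b=1$.* Here we replace (5) by a construction that pairs up the sides. Choose a $p$-element subset $S_s$ of each side, together with bijections $\sigma_t:S_{2t-1}\to S_{2t}$ for $1\le t\le d/2$. Let $Q_\sigma$ be the set of cells $I\in\prod_sS_s$ with $i_{2t}=\sigma_t(i_{2t-1})$ for all $t$.

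Every diagonal $M$ with $p$ cells lies in exactly one $Q_\sigma$. Moreover, $e_M$ depends only on $\sigma$, since reordering the wedge factors simultaneously on two paired sides introduces no sign. So each $J_\xi$ is a sum of polynomials
$$\sum_{\substack{M\subseteq Q_\sigma\\|M|=p}}x^M=\sum_{(T_s)}(-1)^{\sum_s|S_s\setminus T_s|}\prod_{i\in S_1}\ \sum_{\substack{I\in Q_\sigma,\ i_1=i\\ i_s\in T_s\text{ for all }s}}x_I .\tag{7}$$
In (7), $M$ ranges over diagonals, $s$ over $3,5,\dots,d-1$, and $T_s$ over the subsets of $S_s$. For $d=2$, the outer sum has one term. The identity is inclusion–exclusion, as in Ryser's formula.

This construction is equivariant and uses $\binom np^dp!^{d/2}2^{O(p)}$ neurons. Since $\log(n/p)\le2\log\log n$, the logarithm of this number is at most $(d+o(1))\frac p2\log n$. As $h(\nu)\ge p\,\psi(1)=\frac p2\log n$, we obtain (4). $\square$

Theorem 6.8 and Proposition 6.9 together give our main result.

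**Theorem 6.10.** *For every fixed even $d\ge2$, uniformly over all fields $\mathbb F$ of characteristic $p\ne2$,*
$$\log C_d(n,\mathbb F)=(d+o(1))\,h_p(n).$$
*The same formula holds for the least possible size of the largest orbit of neurons.*

**Remark 6.11.** The proof also restricts tensor orders. Let $n=p^j$ with $j\geq1$, and consider a network for $\operatorname{Det}$ with tensor power layers, as in Remark 4.2. The stabiliser of a neuron with $k_s$ indices on side $s$ contains the alternating group on at least $n-k_s$ points of that side. By Theorem 6.8 and Lemma 5.2, applied at the root of the unique digit tree, some layer has $k_s\ge n-n/p-1$ on every side.

## 7. Evaluating the Formula

### 7.1. The Leibniz Formula Is Optimal

When $n$ is $p$ or $p+1$, we obtain the leading constant as well as the exponent.

**Theorem 7.1.** *Let $p$ be odd, and let $n\in\{p,p+1\}$. Every $A_n\times A_n$-network for the $n\times n$ determinant over $\mathbb F$ has an orbit of size at least $n!/2$, and*
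$$\frac{n!}2\le C_2(n,\mathbb F)\le\frac{n!}2+O(n2^n).$$

*Proof.* The digit tree has a node whose children are $p$ leaves. By Theorem 6.8, some neuron stabiliser $H$ fixes elements $\alpha_1,\dots,\alpha_p\in\mathbb K^n\otimes\mathbb K^n$ with nonzero product.

Suppose that $(1,\tau)\in H$, and let $W\subseteq\mathbb K^n$ be the fixed space of $\tau$. Every $\alpha_i$ lies in $\mathbb K^n\otimes W$, so $\Lambda^pW\ne0$. Thus $\tau$ has at least $p\ge n-1$ cycles. Being even, it is the identity. Hence $H$ embeds in the first factor $A_n$, and $|G:H|\ge n!/2$.

For the upper bound, use
$$\det=2\sum_{\sigma\in A_n}\prod_ix_{i,\sigma(i)}-\operatorname{per},\qquad \operatorname{per}=\sum_{T\subseteq[n]}(-1)^{n-|T|}\prod_i\sum_{j\in T}x_{ij}.$$
The second identity is Ryser's formula, which gives an equivariant network with $O(n2^n)$ neurons. $\square$

### 7.2. Fixed Characteristic

Let $\eta(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$. For $p>0$, let $q$ be the largest power of $p$ not exceeding $n$.

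By (2), a binary node that has a child of size $\beta n$ satisfies
$$h(\nu)\le n\big(\eta(\beta)+(1-\beta)\log2\big).\tag{8}$$
For fixed $p$, a $p$-fold node of size $\alpha n$ satisfies
$$h(\nu)=n\big(\eta(\alpha)+\alpha\log p\big)+o(n).\tag{9}$$

**Corollary 7.2.** *Fix the field $\mathbb F$.*

1. *If $p=0$, then $C_d(n,\mathbb F)=2^{dn+o(n)}$.*
2. *If $p$ is odd, then $\limsup_{n}C_d(n,\mathbb F)^{1/n}=(p+1)^d$, and this is the limit along $n=(p+1)p^j$.*
3. *If $p=3$, then $C_d(n,\mathbb F)=\big(\binom nq3^q\big)^{d+o(1)}$.*

*Proof.* For part 1, join the leaves one at a time, and use (3) and (8).

For part 2, every node determines at most $p+1$ parts $a_0,\dots,a_r$, so its cost is at most $n\log(p+1)$. When $n=(p+1)p^j$, the root of the larger atom determines $p+1$ equal parts.

For part 3, put $\alpha=q/n\in(1/3,1]$ and $\varphi(t)=\eta(t)+t\log3$. We must show that $h_3(n)=n\varphi(\alpha)+o(n)$. The lower bound is (9), applied to the root of a largest atom.

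The function $\varphi$ is concave and increases on $[0,3/4]$, and $\log 2<\varphi(1/3)<\varphi(1)$. Hence $\varphi(t)\le\varphi(\alpha)$ for $t\le1/3$, which deals with the smaller $3$-fold nodes.

To choose the binary nodes, start from one atom of size $q$ and attach the smaller atoms one at a time. If there is a second atom of size $q$, attach it last, at cost at most $n\log2$. The right side of (8) increases for $\beta\le1/3$, so every other binary node costs at most
$$n\big(\eta(\alpha/3)+(1-\alpha/3)\log2\big).$$
On the other hand, the grouping rule for entropy gives
$$\varphi(\alpha)=\eta(\alpha/3)+(1-\alpha/3)\big(\eta(z)+(1-z)\log2\big),\qquad z=\frac{1-\alpha}{1-\alpha/3}\le\frac34 .$$
By concavity, $\eta(z)\ge z\log2$ on $[0,3/4]$. So these nodes also cost at most $n\varphi(\alpha)$. $\square$

For the determinant in characteristic $3$, the base $C_2(n,\mathbb F)^{1/n}$ therefore has no limit. It oscillates between $3^{8/3}/2^{4/3}\approx7.43$ and $16$, and it tends to $9$ along the powers of $3$.

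### 7.3. Growing Characteristic

**Corollary 7.3.** *If $p$ and $n$ both tend to infinity, at any relative rate, then*
$$\log C_d(n,\mathbb F)=(d+o(1))\max\big\{n\log2,\ q\log\min(p,\sqrt n)\big\}.$$

*Proof.* Put $L=\log\min(p,\sqrt n)$, so that $L\to\infty$. By (2), a $p$-fold node of size $a$ satisfies
$$aL\le h(\nu)\le aL+n\,\eta(a/n).$$
If $q>1$, every digit tree has such a node with $a=q$. If $q=1$, the maximum in the statement is $n\log2$. Together with (3), this gives the lower bound.

For the upper bound, attach the atoms one at a time. If $q\le n/\sqrt L$, then every $p$-fold node costs at most $qL+o(n)$, and by (8) every binary node costs at most $n\log2+o(n)$. If $q>n/\sqrt L$, then every node costs at most $qL+O(n)=(1+o(1))qL$. $\square$

## 8. Related Work

Comes (2020) introduced jellyfish to describe the maps between tensor powers of the permutation representation of $A_n$. Pearce-Crump (2023) turned this description into explicit layers, including those for products of alternating groups. Maron et al. (2019) showed that universal $A_n$-invariant networks need tensor order at least $(n-2)/2$.

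Dawar and Wilsenach (2020) introduced symmetric arithmetic circuits. In characteristic zero, under simultaneous permutations of rows and columns, they showed that the determinant has polynomial-size circuits and the permanent does not. Dawar and Wilsenach (2022) then obtained the $2^{\Omega(n)}$ bound for $A_n\times A_n$, using supports, bijection games and Cai–Fürer–Immerman graphs. That bound is stated in characteristic zero and leaves the base of the exponential open. Later work relates symmetric circuits to homomorphism polynomials and studies their depth (Dawar et al., 2026a; 2026b; Dwivedi et al., 2026). We know of no earlier superexponential lower bound for the determinant in this model, nor of a determination of the growth rate in positive characteristic.

In a different model, Landsberg and Ressayre (2015) proved that the smallest regular determinantal representation of the determinant over $\mathbb C$ that respects its full symmetry group has size $\binom{2n}n-1$. Their construction uses the algebra $E$ for $d=2$.

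Several of our ingredients are classical. Exterior algebras are a standard tool for hyperdeterminants (Luque and Thibon, 2003), as is Laplace expansion (Barvinok, 1995). Lemma 5.1 extends the argument of Bochert (1889), and (7) adapts the formula of Ryser (1963). The generation of divided powers by the $p$-th one, in Lemma 6.4, is well known. Sorting terms by their trees is in the spirit of the parse trees of Jerrum and Snir (1982).

## 9. Conclusion

We determined the growth rate of the smallest equivariant polynomial network for the determinant and the even-order hyperdeterminants, in every characteristic other than two. Symmetry makes a network count each of its trees once for every labelling, so only digit trees survive modulo $p$. The jellyfish then force a large orbit at the most costly node of such a tree.

Our results concern exact computation of polynomials, or equivalently of functions when the field is infinite. They do not address functions on a fixed finite field, or approximation with activations such as ReLU. In characteristic two, the determinant equals the permanent, and our lower bound does not apply.

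## References

Barvinok, A. New algorithms for linear $k$-matroid intersection and matroid $k$-parity problems. *Mathematical Programming*, 69, 1995.

Bochert, A. Ueber die Zahl der verschiedenen Werthe, die eine Function gegebener Buchstaben durch Vertauschung derselben erlangen kann. *Mathematische Annalen*, 33, 1889.

Comes, J. Jellyfish partition categories. *Algebras and Representation Theory*, 23:327–347, 2020.

Dawar, A., Pago, B., and Seppelt, T. Symmetric algebraic circuits and homomorphism polynomials. In *ITCS*, 2026a. arXiv:2502.06740.

Dawar, A., Dwivedi, P., Pago, B., and Seppelt, T. Depth hierarchies for symmetric algebraic circuits, 2026b. arXiv:2611.23541.

Dawar, A. and Wilsenach, G. Symmetric arithmetic circuits. In *ICALP*, 2020. arXiv:2002.06451.

Dawar, A. and Wilsenach, G. Lower bounds for symmetric circuits for the determinant. In *ITCS*, 2022. arXiv:2107.10986.

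Dwivedi, P., Pago, B., and Seppelt, T. Lower bounds in algebraic complexity via symmetry and homomorphism polynomials, 2026. arXiv:2601.09343.

Jerrum, M. and Snir, M. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, 29(3), 1982.

Landsberg, J. M. and Ressayre, N. Permanent v. determinant: an exponential lower bound assuming symmetry and a potential path towards Valiant's conjecture, 2015. arXiv:1508.05788.

Luque, J.-G. and Thibon, J.-Y. Hankel hyperdeterminants and Selberg integrals. *Journal of Physics A*, 36, 2003.

Maron, H., Fetaya, E., Segol, N., and Lipman, Y. On the universality of invariant networks. In *ICML*, 2019. arXiv:1901.09342.

Pearce-Crump, E. How jellyfish characterise alternating group equivariant neural networks. In *ICML*, 2023. arXiv:2301.10152.

Ryser, H. J. *Combinatorial Mathematics*. Mathematical Association of America, 1963.
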